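# An Approximation Scheme for Dynamic Assortment Optimization under Nested Logit Choice with Fixed Dissimilarity Bounds and IFR Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller chooses an initial inventory subject to a budget and then shows every product in stock to each of a random number of customers. We study this problem under the nested logit choice model, with any number of nests. We assume that the number of customers has an increasing failure rate (IFR), and that each dissimilarity parameter either equals one or lies in a fixed compact subinterval of $(0,1)$. For every fixed $\epsilon>0$, we give a randomized $(1-\epsilon)$-approximation whose running time is polynomial in the input length and the expected number of customers. Prices and preference weights are unrestricted. The best previous guarantee for nested logit choice with IFR demand was $0.4328$, under a cardinality constraint. Our analysis avoids fluid upper bounds. It rests on a stability theorem for the stochastic consumption process and on a polynomial-size list of inventories that approximates every way of stocking a nest.

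## 1. Introduction

When a product sells out, its customers move to other products, which then sell out sooner. A seller who stocks once for a whole season must anticipate this chain of substitutions. The resulting problem, *dynamic assortment optimization* (DA), goes back to Mahajan and van Ryzin (2001).

Much of the algorithmic work on DA assumes multinomial logit (MNL) choice. Under MNL, the demand released by a stockout is spread proportionally over all remaining options. The nested logit model lets it flow mainly to close substitutes, such as other sizes or flavors of the same brand. Sun, Udwani and Shen (2024) give constant-factor algorithms for MNL and name nested logit as an open direction. General reductions to static assortment optimization have since supplied constant factors for it (Feldman, Huang and Zhang 2026).

Two obstacles stand between these results and a near-optimal algorithm. First, they compare against fluid relaxations, and such a relaxation can exceed the optimum by a factor approaching two (Feldman, Huang and Zhang 2026). Second, the MNL analysis of Sun, Udwani and Shen uses a *separability* property, by which extra stock of one product affects the others only by shortening the horizon. Under nested logit, a product can also suppress the other products in its nest almost completely until its last unit is gone.

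This leads to our question: *can the stochastic problem be solved to arbitrary accuracy in polynomial time when substitution is nested?* We answer it affirmatively for IFR demand and fixed bounds on the dissimilarity parameters.

### 1.1. Main Results

Let $T$ be the number of customers and $\mu_T$ its mean. Let $\gamma_g$ be the dissimilarity parameter of nest $g$.

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and $\gamma_0\in(0,\frac12]$. Consider DA under nested logit choice and a budget constraint, where $T$ is IFR and every $\gamma_g$ lies in $[\gamma_0,1-\gamma_0]\cup\{1\}$. There is a randomized algorithm, polynomial in the input length and $\mu_T$, that returns a feasible inventory whose expected revenue is at least $(1-\epsilon)\mathrm{OPT}$ with probability at least $2/3$.*

The budget used by a product may be any nondecreasing function of its quantity. This covers cardinality constraints, linear budgets, setup costs and supply limits. Setting every $\gamma_g=1$ gives the MNL model.

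| | MNL | Nested logit, with $\gamma_g$ as in Theorem 1 |
|---|---|---|
| Deterministic $T$ | $1-\frac1e-\epsilon\ \to\ \mathbf{1-\epsilon}$ | $0.486\ \to\ \mathbf{1-\epsilon}$ |
| IFR $T$ | $\frac12-\epsilon\ \to\ \mathbf{1-\epsilon}$ | $0.4328\ \to\ \mathbf{1-\epsilon}$ |

*Table 1. Polynomial-time guarantees under a cardinality constraint with unrestricted weights. Each arrow leads from the previous best factor (Section 1.3) to ours.*

The exponent of our running time depends on $\epsilon$ and $\gamma_0$ and is very large. The running time is also polynomial in $\mu_T$ rather than $\log\mu_T$. The theorem therefore concerns approximability, and it does not replace the fast constant-factor algorithms in practice.

### 1.2. Key Algorithmic Ideas

**Two clocks.** We run each nest on a local clock, under which its products sell independently. A random time change maps the local clocks to a common clock, under which the nests are independent. This representation takes the place of separability.

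**Stability in the horizon.** Any approximation slightly delays some sales, and a short delay may eliminate all sales of a valuable product. We show that randomly thinning the inventory compensates for the loss of a small fraction of the customers (Theorem 2).

**A short list for each nest.** The time change can depend on logarithmically many scales of the inventory. We describe each scale by a constant number of bits on average. From this description we recover an inventory with nearly the same behavior and no larger cost (Proposition 1).

**Combining the nests.** Up to a small shift of the horizon, revenue is determined by cumulative sales and revenue at constantly many times. These are sums of independent contributions from the nests. A dynamic program can therefore optimize over the lists by tracking finitely many Laplace transforms.

### 1.3. Related Work

For MNL choice and IFR demand, Aouad, Levi and Segev (2018) give the first constant-factor algorithm. Sun, Udwani and Shen (2024) improve the constant and handle budgets. The MNL entries in Table 1 are due to Zuo et al. (2026), as reported by Sun and Udwani (2026). The latter paper obtains constant factors for arbitrary demand distributions when all prices are equal.

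The closest work is that of Aouad and Segev (2023). They prove that MNL demand is stable under small perturbations and derive a $(1-\epsilon)$-approximation for arbitrary demand distributions. The exponent of their running time grows with the logarithm of the ratio between the largest and smallest weights. Our use of a stability theorem follows their lead, though the statement and proof differ. Goyal, Levi and Segev (2016) give an approximation scheme for nested *preference lists*, which is a different model.

Fu et al. (2026) reduce DA to static assortment optimization for general substitutable choice. Feldman, Huang and Zhang (2026) improve the factors in this reduction. With the static algorithm of Feldman and Topaloglu (2015), they yield the nested logit entries in Table 1. Under a budget constraint, the problem is NP-hard even for one MNL customer (Désir, Goyal and Zhang 2022).

Several of our tools come from earlier work. Independent Poisson clocks are used for MNL stockouts by Zhou et al. (2026). Guessing logarithmically many rounded quantities appears in Chekuri and Khanna (2005). Our rounding lemma is a variant of the arguments of Beck and Fiala (1981) and Karp et al. (1987). Optimizing an expectation through exponential moments follows Li and Deshpande (2019).

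### 1.4. Outline

Section 2 defines the model and the clocks. Section 3 states the stability theorem, and Section 4 develops the algorithm. Section 5 gives two extensions and Section 6 concludes. The appendices contain the remaining proofs.

## 2. Model, Clocks and Structural Properties

### 2.1. Problem Formulation

There are $n$ products, partitioned into nests. Product $i$ has price $r_i>0$ and weight $v_i>0$. For an assortment $S$, let $V_g(S)$ be the total weight of its products in nest $g$. A customer buys product $i\in S$ from nest $g$ with probability
$$
\phi(i,S)=\frac{v_iV_g(S)^{\gamma_g-1}}{\lambda(S)},\qquad \lambda(S)=1+\sum_hV_h(S)^{\gamma_h}.
$$
Write $R(S)=\sum_{i\in S}r_i\phi(i,S)$. The feasible inventories are
$$
\mathcal F=\Big\{\mathbf c\in\mathbb Z_+^n:\ \sum_ib_i(c_i)\le B\Big\},
$$
where each cost function $b_i$ is nondecreasing and $b_i(0)=0$.

Each customer sees all products in stock. Let $f(\mathbf c,t)$ be the expected revenue from $t$ customers, and let $f^*(t)=\max_{\mathbf c\in\mathcal F}f(\mathbf c,t)$. Leftover inventories are feasible, so $f^*$ is subadditive. The horizon $T$ is independent of the choices, and
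$$
\mathrm{OPT}=\sup_{\mathbf c\in\mathcal F}\mathbb Ef(\mathbf c,T).
$$
We call $T$ IFR if $\mathbb P(T=k\mid T\ge k)$ is nondecreasing in $k$.

Except in Section 5.2, we assume that $\gamma_g\in[\gamma_0,1-\gamma_0]\cup\{1\}$ for a fixed $\gamma_0$. A nest with $\gamma_g=1$ is equivalent to singleton nests with weights $v_i^2$ and parameter $\frac12$. We may therefore assume that both $\gamma_g$ and $\beta_g:=1-\gamma_g$ are at least $\gamma_0$.

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends only on $\gamma_0$. The algorithm reads $\mu_T$ and the values $\mathbb P(T\ge t)$ and $b_i(t)$ for $t=O((1+\mu_T)/\epsilon)$. Elementary functions and random samples are computed to polynomially many bits, and we suppress the resulting exponentially small errors.

### 2.2. The Local and Global Clocks

Fix an inventory. Give each product an independent Poisson process of rate $v_i$. Its first $c_i$ points are the product's sales, and the time $Z_i$ of the last one is its *lifetime*. Set $Z_i=0$ if $c_i=0$.

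For a nest, whose index we omit, let $K(s)$ be the number of sales by *local time* $s$. Define
$$
V(s)=\sum_iv_i\mathbf 1\{s<Z_i\},\qquad A(s)=\sum_iv_i\min\{s,Z_i\},\qquad X(s)=\sum_ir_iv_i\min\{s,Z_i\}.
$$
Thus $A$ and $X$ are the compensators of sales and revenue. The *global time* and its inverse are
$$
\tau(s)=\int_0^sV(x)^\beta\,dx,\qquad \sigma(u)=\inf\{s:\tau(s)\ge u\}\in[0,\infty].
$$
Put $L(u)=A(\sigma(u))$ and $\ell(u)=\mathbb EL(u)$. The derivative of $L$ is $V(\sigma(u))^\gamma$, so $L$ and $\ell$ are concave.

Represent no-purchases by an independent unit-rate Poisson process $K_0$ in global time. For the whole system, define
$$
M(u)=K_0(u)+\sum_gK_g(\sigma_g(u)),\qquad Y(u)=\sum_gX_g(\sigma_g(u)).
$$
The compensator of $M$ is $L_{\rm all}(u)=u+\sum_gL_g(u)$, and we write $\ell_{\rm all}$ for its mean.

In global time, an available product sells at rate $v_iV_g^{\gamma_g-1}$, and the total event rate is $\lambda(S)$. The sequence of events therefore has exactly the law of the customers' choices. Let $U_t$ be the time of the $t$-th event. Optional stopping gives
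$$
f(\mathbf c,t)=\mathbb EY(U_t)=\sum_g\sum_{i\in g}r_iv_i\int_0^\infty\mathbb P\big(Z_i>s,\ M(\tau_g(s))<t\big)\,ds.\tag{1}
$$

### 2.3. Key Structural Properties

The proofs for this subsection are in Appendix A. For a nest, let $y(u)$ be the largest value of $\mathbb EX(\sigma(u))$ over all of its sub-inventories.

**Lemma 1 (Monotonicity and restarting).** *The function $L(u)$ is nondecreasing and homogeneous of degree one in $(u,(Z_i)_i)$. Lowering $Z_i$ by $x$ lowers $L(u)$ by at most $v_ix$. For finite $s$,*
$$
\mathbb E[K(\sigma(u))-K(s)]^+\le\mathbb P(\tau(s)<u)\,\ell(u),\qquad
\mathbb E[X(\sigma(u))-X(s)]^+\le\mathbb P(\tau(s)<u)\,y(u).
$$

**Lemma 2.** *Let $\mathbf c\in\mathcal F$, let $H\ge1$ be an integer, and put $Q=f^*(H)$. Then*
$$
\operatorname{Var}M(u)\le\ell_{\rm all}(u),\qquad \mathbb EY(U_H)^2\le2Q^2,\qquad\sum_gy_g(u)\le\Big(1+\frac{\ell_{\rm all}(u)}H\Big)Q.
$$

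A stocked product has mean lifetime $\theta_i=c_i/v_i$. It satisfies
$$
\mathbb P(Z_i>x\theta_i)\le2e^{-x/2},\qquad\mathbb P(Z_i\le x\theta_i)\le x,\qquad\operatorname{Var}(Z_i/\theta_i)=1/c_i.\tag{2}
$$
The first two bounds are Markov's inequality for $e^{Z_i/(2\theta_i)}$ and for the Poisson count. It follows that
$$
\mathbb E\min\{s,Z_i\}\ge\tfrac14\min\{s,\theta_i\},\qquad\mathbb E\big[\min\{s,Z_i\}^2\big]\le2\min\{s,\theta_i\}^2.\tag{3}
$$
In particular, the second moments of $A(s)$ and $X(s)$ are at most a constant times their squared means.

With sums over the stocked products of a nest, define the deterministic functions
$$
\bar V(s)=\sum_{i:\theta_i>s}v_i,\qquad\bar\tau(s)=\int_0^s\bar V(x)^\beta dx,\qquad\Omega(s)=\sum_iv_ie^{-s/(16\theta_i)}.
$$
Summing a geometric series for each product gives
$$
\Omega(s)\ \lesssim\ \sum_{k\ge1}e^{-k/16}\,\bar V(s/k)\ \lesssim\ \Omega(s).\tag{4}
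$$

**Lemma 3 (Control of the time change).** *Let $s\in(0,\infty]$.*

*(i) If a nonnegative process $D$ satisfies $\mathbb ED(x)\le\zeta\,\Omega(x)$ for all $x$, then $\mathbb E\int_0^sD\lesssim\zeta\,\mathbb EA(s)$ and $\mathbb E\int_0^sD^\beta\lesssim\zeta^\beta\bar\tau(s)$.*

*(ii) For every $a>0$, we have $\mathbb P(\tau(s)<a\bar\tau(s))\le16a$.*

**Lemma 4 (Cutoff).** *For $\Lambda\ge1$ and $u>0$, let $s(u)=\sup\{s:\bar\tau(s)\le\Lambda^2u\}$. Then*
$$
\mathbb E\tau(s(u))\lesssim\Lambda^2u,\qquad\mathbb EA(s(u))\lesssim\Lambda^2\ell(u),\qquad\mathbb EX(s(u))\lesssim\Lambda^2y(u).
$$
*If $s(u)$ is finite, then $\mathbb P(\tau(s(u))<2u)\le32/\Lambda^2$.*

## 3. Stability with Respect to the Horizon

A fixed inventory may earn most of its revenue from the last few customers. The next theorem shows that a thinned inventory earns nearly as much from fewer customers.

**Theorem 2 (Stability).** *Suppose that every $\gamma_g$ lies in $[\gamma_0,1-\gamma_0]\cup\{1\}$. For each $\epsilon\in(0,\frac12)$ there is $\delta\in(0,\epsilon)$, depending only on $\epsilon$ and $\gamma_0$, with the following property. For every integer $H\ge1$ and every $\mathbf c\in\mathcal F$, there is a random inventory $\mathbf c'\le\mathbf c$ such that*
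$$
\mathbb Ef(\mathbf c',t-\lfloor\delta H\rfloor)\ge f(\mathbf c,t)-\epsilon f^*(H)\qquad\text{for all integers }t\in[\epsilon H,H].
$$

The construction discards each product with a small probability and slightly reduces the quantities of the others. For small $\omega$, each new lifetime is then stochastically smaller than $1-\omega$ times the old one, apart from a tail whose mass is exponentially small in $1/\omega$. Without these tails, monotonicity and homogeneity would compress the whole process by the factor $1-\omega$. Lemma 3 shows that the tails consume only a small part of this gain, however many products there are. The proof is in Appendix B.

## 4. The Approximation Scheme

We first prove a guarantee that allows a small shift of the horizon. It needs no IFR assumption.

**Theorem 3.** *Fix $\delta>0$, and suppose that every $\gamma_g$ lies in $[\gamma_0,1-\gamma_0]\cup\{1\}$. Let $T$ have any distribution on $\{0,\dots,H\}$. In time polynomial in the input length and $H$, one can find $\hat{\mathbf c}\in\mathcal F$ such that, with probability at least $2/3$,*
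$$
\mathbb Ef(\hat{\mathbf c},T)\ge\max_{\mathbf c\in\mathcal F}\mathbb Ef\big(\mathbf c,(T-\lfloor\delta H\rfloor)^+\big)-\delta f^*(H).
$$

Throughout this section, $Q=f^*(H)$. We may restrict all quantities to $\{0,\dots,H\}$.

### 4.1. A Short List of Inventories for Each Nest

A constant number of scales does not suffice to describe a nest. For example, let $\gamma=\frac12$, let $H$ be a power of two, and give product $j\le\log_2H$ weight $4^{-j}$ and quantity $2^{-j}H$. Each product then adds about $H$ to $\bar\tau(\infty)$, up to a constant factor. All of these scales affect the time at which a lighter product begins to sell.

**Proposition 1.** *Fix $\delta\in(0,\frac1{10})$ and an integer $q$. Given a nest and times $0<u_1\le\dots\le u_q$, one can construct a list of inventories for the nest, in time polynomial in the input length and $H$, with the following property. For each inventory $\mathbf c$ of the nest with quantities at most $H$, the list contains an inventory $\mathbf c'$ of no larger cost. The two can be coupled so that, for every $k$,*
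$$
\mathbb E\big[K'(\sigma'(u_k))-K(\sigma(u_k))\big]^+\lesssim\delta\big(\ell(u_k)+1/n\big),\tag{5}
$$
$$
\mathbb E\big[X(\sigma((1-\delta)u_k))-X'(\sigma'(u_k))\big]^+\lesssim\delta\,y(u_q).\tag{6}
$$
*Primes refer to $\mathbf c'$.*

These errors scale with the nest's own sales and revenue, so they can be summed over any number of nests. The proof is in Appendix C.

### 4.2. Reduction to Constantly Many Checkpoints

Fix a small $\delta>0$. Put $d=\lfloor\delta H\rfloor$ and $\Lambda=\delta^{-2}$.

**Lemma 5.** *For every $\mathbf c\in\mathcal F$ there are times $a_1<\dots<a_q$, with $q$ bounded in terms of $\delta$ and $\ell_{\rm all}(a_q)\le\Lambda H$, such that for all $1\le t\le H$,*
$$
f(\mathbf c,t)\le\mathbb E\max_k\Big[\min\{Y(a_k),Q/\delta\}\,\mathbf 1\{M(a_k)<t+d\}\Big]+O(\delta)Q.
$$
*The numbers $|\log a_k|$ are polynomially bounded.*

*Proof.* Define $\bar u$ by $\ell_{\rm all}(\bar u)=\Lambda H$. By the second-moment bound in Lemma 2, truncating $Y(U_t)$ at $Q/\delta$ costs $O(\delta)Q$. So does ignoring an event of probability $O(\delta^2)$.

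**Case 1: $H$ exceeds a sufficiently large constant $H_0(\delta)$.** Take $q=\lceil4\Lambda/\delta\rceil$, and define $a_k$ by $\ell_{\rm all}(a_k)=k\Lambda H/q$. By Chebyshev's inequality, with probability $1-\delta^2$ every $M(a_k)$ is within $\delta H/8$ of its mean. On this event, $M(a_q)\ge H$ and each increment of $M$ is at most $\delta H/2\le d$. The first $k$ with $M(a_k)\ge t$ then satisfies $M(a_k)<t+d$ and $Y(a_k)\ge Y(U_t)$.

**Case 2: $H\le H_0(\delta)$.** Let $S_1$ be the initial assortment. Put $w_i=v_i^{\gamma_g}$ for $i$ in nest $g$. Removing product $i$ from any assortment lowers $\lambda$ by at most $w_i$.

Let $J$ consist of the $H$ products of $S_1$ with the largest $w_i$, or of all of $S_1$ if it is smaller. Put $\lambda_0=\lambda(S_1\setminus J)$. The assortment $S_t$ seen by customer $t$ omits fewer than $H$ products of $S_1$. Let $w$ be the largest $w_i$ in $S_t\cap J$, or zero if that set is empty. Then
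$$
\max\{w,\ \lambda_0-Hw\}\le\lambda(S_t)\le\lambda_0+Hw.
$$
Thus $\lambda(S_t)$ is within a factor $2H+1$ of one of $H+1$ fixed numbers.

We can write $U_t=\sum_{j\le t}E_j/\lambda(S_j)$ with independent unit exponentials $E_j$. The rates are nonincreasing, so $U_t\lambda(S_t)\in[\delta^2,H/\delta^2]$ with probability at least $1-2\delta^2$. On this event, $U_t$ lies in one of $H+1$ fixed intervals whose endpoints have bounded ratio. Cover these intervals by a geometric grid of ratio $1+\delta/H$, and discard the points above $\bar u$.

Lemma 2 gives $\mathbb P(U_H>\bar u)\le4/\Lambda$. Hence, with probability $1-O(\delta^2)$, some grid point satisfies $a_k<U_t\le(1+\delta/H)a_k$, and so $M(a_k)<t$. Since $dY=R(S)\,dL_{\rm all}$ and $R(S)\le Q$, concavity gives
$$
Y(U_t)-Y(a_k)\le(\delta/H)\,Q\,L_{\rm all}(U_t).
$$
The right side has mean at most $\delta Q$.

In both cases, the times lie between a constant multiple of $1/\lambda(S_1)$ and $\Lambda H$. ∎

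### 4.3. Combining the Nests

For a guess $\hat Q$ of $Q$, define
$$
\Psi(\mathbf m,\mathbf x)=\mathbb E_T\max_{k\le q}\Big[\min\{x_k,\hat Q/\delta\}\cdot\min\Big\{1,\frac{(T-m_k)^+}{d+1}\Big\}\Big].
$$
Given times $u_1,\dots,u_q$, let $\psi(\mathbf c)=\mathbb E\Psi\big((M(u_k))_k,(Y(u_k))_k\big)$. If $M(u_k)<T$, then $Y(u_k)\le Y(U_T)$. Therefore
$$
\psi(\mathbf c)\le\mathbb Ef(\mathbf c,T)\qquad\text{for every }\mathbf c.\tag{7}
$$

**Lemma 6.** *Fix $\delta$ and $q$, and suppose that each nest has a list of polynomial size. In randomized polynomial time, one can maximize $\psi$ within an additive $O(\delta)\hat Q$ over the feasible selections from these lists. The failure probability can be made exponentially small.*

*Proof.* View $\Psi/\hat Q$ as a function of the $2q$ variables $e^{-m_k/H}$ and $e^{-\delta x_k/\hat Q}$. It is constant in each variable below $1/e$. Its size and Lipschitz constant on $[0,1]^{2q}$ are bounded in terms of $\delta$ and $q$. A Bernstein polynomial of constant degree, with bounded coefficients, therefore approximates it uniformly within $\delta$.

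By independence, the expectation of each monomial is a product of numbers in $[0,1]$. There is one factor for each nest and one for the outside option. Let $\delta'$ be a small constant. By simulation and Hoeffding's inequality, estimate each factor within $\delta'/n$, for every list entry.

Now process the nests in order. The state is the vector of partial products, rounded down to multiples of $\delta'/n$ after each nest. For each state, keep a selection of least cost. There are polynomially many states. The final state of any selection determines all of its monomial expectations within $O(\delta')$. Return the best state whose least cost is at most $B$. ∎

**Algorithm 1.**

1. Enumerate $\hat Q$ over powers of two. Enumerate $q$ and $u_1\le\dots\le u_q$ over powers of $1+\delta_1$, where $\delta_1$ is a sufficiently small constant.
2. For each guess, build the lists of Proposition 1 with accuracy $\delta_1$, and apply Lemma 6.
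3. Estimate the revenue of each resulting inventory by simulation, and return the best.

*Proof of Theorem 3.* Let $Q_1$ be the largest $R(\{i\})$ over affordable products. Since $\phi(i,S)\le\phi(i,\{i\})$, we have $Q_1\le Q\le nHQ_1$. Together with Lemma 5, this leaves polynomially many guesses. The estimator $\sum_{t\le H}\mathbb P(T\ge t)R(S_t)$ lies in $[0,HQ]$, so polynomially many samples make Step 3 accurate within $\delta Q$.

Fix any $\mathbf c\in\mathcal F$, with checkpoints $a_k$. Consider the guess in which $\hat Q\in[Q,2Q]$ and $u_k$ is $a_k/(1-\delta_1)$ rounded up to the grid. Replace each nest by its representative from Proposition 1. This gives a feasible inventory $\mathbf c'$.

Couple the nests independently, and use the same outside process for both inventories. Concavity gives $\mathbb E[M(u_k)-M(a_k)]\lesssim\delta_1\Lambda H$. Summing (5) and (6), and using Lemma 2, we obtain
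$$
\sum_k\mathbb E[M'(u_k)-M(a_k)]^+\lesssim q\delta_1\Lambda H,\qquad
\sum_k\mathbb E[Y(a_k)-Y'(u_k)]^+\lesssim q\delta_1\Lambda Q.
$$
Choose $\delta_1$ so that these sums are at most $\delta^3H$ and $\delta Q$, respectively.

The counts are integers, so with probability at least $1-\delta^2$ we have $M'(u_k)\le M(a_k)+d$ for all $k$. On this event, $M(a_k)<T-2d$ implies $T-M'(u_k)\ge d+1$. Applying Lemma 5 with $t=T-3d$ gives
$$
\psi(\mathbf c')\ge\mathbb Ef\big(\mathbf c,(T-3d)^+\big)-O(\delta)Q.
$$
Lemma 6 and (7) complete the proof, after rescaling $\delta$. ∎

### 4.4. Overall Performance Guarantee for IFR Demand

*Proof of Theorem 1.* Assume that $\epsilon<\frac12$. Conditioning on $T\ge1$ only rescales the objective, so we do so. The new mean $\mu$ is at most $1+\mu_T$.

The IFR property gives $\mathbb P(T>a+b)\le\mathbb P(T>a)\mathbb P(T>b)$ for integers $a,b\ge0$. Summing over $a$ and $b$ shows that $\mathbb ET^2\le2\mu^2$. Summing over multiples of $a$ shows that $\mathbb P(T\le a)\le a/\mu$.

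By the Paley–Zygmund inequality, $\mathbb P(T\ge\mu/2)\ge\frac18$. Subadditivity of $f^*$ then gives
$$
f^*(t)\le8(1+2t/\mu)\,\mathrm{OPT}.
$$
Set $H=\lceil\mu/\epsilon\rceil$. The preceding bounds imply
$$
f^*(H)\le\frac{40}\epsilon\mathrm{OPT},\qquad\mathbb E\big[f^*(T)\,\mathbf 1\{T\notin[\epsilon^2H,H]\}\big]=O(\epsilon)\,\mathrm{OPT}.
$$

Apply Theorem 2 with accuracy $\epsilon^2$ to a $(1-\epsilon)$-optimal inventory, obtaining $\delta<\epsilon^2$. Average over $T$ and fix a best realization $\mathbf c'$ of the thinned inventory. Then
$$
\mathbb Ef\big(\mathbf c',(\min\{T,H\}-\lfloor\delta H\rfloor)^+\big)\ge(1-O(\epsilon))\,\mathrm{OPT}.
$$
Theorem 3, applied to $\min\{T,H\}$, loses a further $\delta f^*(H)=O(\epsilon)\mathrm{OPT}$. Rescaling $\epsilon$ proves the theorem. ∎

## 5. Extensions

### 5.1. Arbitrary Demand within a Bounded Range

**Corollary 1.** *Theorem 1 remains true if the IFR assumption is replaced by the requirement that $T$ be supported on $[H/C,H]$, for some integer $H\ge1$ and a fixed constant $C$.*

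*Proof.* Subadditivity gives $f^*(H)\le\lceil C\rceil\mathrm{OPT}$. Apply Theorem 2 with accuracy $\epsilon/(4C)$, and then Theorem 3. ∎

### 5.2. Small Dissimilarity Parameters

**Corollary 2.** *Theorem 1 holds for $\gamma_g\in(0,1-\gamma_0]\cup\{1\}$ if the running time may also be polynomial in $\rho$, the largest ratio between two weights in a nest with $\gamma_g<1$.*

*Proof.* The lower bound on $\gamma_g$ is used only to set the length of the windows in Appendix C. Use instead a single window that contains every possible mean lifetime in the nest. There are then no gap products, and the grid has $O(\log(2nH\rho))$ points. The rest of the proof is unchanged. ∎

## 6. Conclusion

For IFR demand and fixed dissimilarity bounds, dynamic assortment optimization under nested logit choice can be approximated to any fixed accuracy, in time polynomial in the input length and the mean demand. Three cases remain open. Our stability bound deteriorates when a dissimilarity parameter approaches one without equaling it. Demand spread over many scales would require more than constantly many checkpoints. Finally, the clocks extend to multilevel nests, but our list construction does not directly extend with them.

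## References

Aouad A, Levi R, Segev D (2018) Greedy-like algorithms for dynamic assortment planning under multinomial logit preferences. *Oper. Res.* 66(5):1321–1345.

Aouad A, Segev D (2023) The stability of MNL-based demand under dynamic customer substitution and its algorithmic implications. *Oper. Res.* 71(4):1216–1249.

Beck J, Fiala T (1981) "Integer-making" theorems. *Discrete Appl. Math.* 3(1):1–8.

Chekuri C, Khanna S (2005) A polynomial time approximation scheme for the multiple knapsack problem. *SIAM J. Comput.* 35(3):713–728.

Désir A, Goyal V, Zhang J (2022) Capacitated assortment optimization: Hardness and approximation. *Oper. Res.* 70(2):893–904.

Feldman J, Huang Y, Zhang H (2026) Inventory and assortment optimization under general choice: A unified approximation framework. arXiv:2611.05708.

Feldman J, Topaloglu H (2015) Capacity constraints across nests in assortment optimization under the nested logit model. *Oper. Res.* 63(4):812–822.

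Goyal V, Levi R, Segev D (2016) Near-optimal algorithms for the assortment planning problem under dynamic substitution and stochastic demand. *Oper. Res.* 64(1):219–235.

Karp RM, Leighton FT, Rivest RL, Thompson CD, Vazirani UV, Vazirani VV (1987) Global wire routing in two-dimensional arrays. *Algorithmica* 2:113–129.

Li J, Deshpande A (2019) Maximizing expected utility for stochastic combinatorial optimization problems. *Math. Oper. Res.* 44(1):354–375.

Mahajan S, van Ryzin G (2001) Stocking retail assortments under dynamic consumer substitution. *Oper. Res.* 49(3):334–351.

Sun S, Udwani R (2026) Dynamic assortment optimization under arbitrary demand distributions: The uniform price setting. arXiv:2611.18421.

Sun S, Udwani R, Shen ZJM (2024) A unified algorithmic framework for dynamic assortment optimization under MNL choice. arXiv:2404.03604.

Fu et al. (2026), Zhou et al. (2026) and Zuo et al. (2026) are cited as described in Sun and Udwani (2026). No proof here depends on them.

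## Appendix A. Proofs for Section 2

*Proof of Lemma 1.* Scaling $s$ and all lifetimes by a common factor scales both $A$ and $\tau$ by that factor. This gives homogeneity.

Now lower the lifetimes, so that $V'\le V$ and $A'\le A$. The process $A'$ reaches any height no earlier in local time than $A$ does, and hence with no larger in-stock weight. Since $d\tau/dA=V^{-\gamma}$, it also reaches that height no earlier in global time. Thus $L'\le L$. On the other hand, $\sigma'\ge\sigma$, so
$$
L'(u)\ge A'(\sigma(u))\ge L(u)-\sum_iv_i(Z_i-Z'_i).
$$

For the last two claims, note that $\sigma(u)>s$ exactly when $\tau(s)<u$. At local time $s$, the nest restarts from a sub-inventory with at most $u$ units of global time left. ∎

*Proof of Lemma 2.* By Lemma 1, removing one unit lowers the expected number of future events by an amount in $[0,1]$. The Doob martingale of $M(u)$ has finite variation and jumps only at events, so its jumps lie in $[0,1]$. Its variance is the expected sum of its squared jumps, which is at most $\mathbb EM(u)$.

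From any state, the expected revenue remaining before $U_H$ is at most $Q$. Since $Y$ is continuous,
$$
\mathbb EY(U_H)^2=2\,\mathbb E\int_0^{U_H}\big(Y(U_H)-Y(u)\big)\,dY(u)\le2Q^2.
$$

The sub-inventories that attain the values $y_g(u)$ together form a feasible inventory, for which $\mathbb EM'(u)\le\ell_{\rm all}(u)$. Split its events into blocks of $H$. Each block earns at most $Q$ in conditional expectation. The expected number of blocks begun by time $u$ is at most $1+\ell_{\rm all}(u)/H$. ∎

*Proof of Lemma 3.* (i) By (3), $\int_0^s\Omega\lesssim\sum_iv_i\min\{s,\theta_i\}\lesssim\mathbb EA(s)$. For the second bound, use Jensen's inequality, (4), and the subadditivity of $x^\beta$:
$$
\mathbb E\int_0^sD^\beta\lesssim\zeta^\beta\sum_{k\ge1}e^{-\beta k/16}\int_0^s\bar V(x/k)^\beta dx\le\zeta^\beta\,\bar\tau(s)\sum_{k\ge1}ke^{-\gamma_0k/16}.
$$

(ii) Assume that $a<1/16$. By (2), a product with $\theta_i>x$ has sold out by time $4ax$ with probability at most $4a$. Hence $V(4ax)^\beta\ge\bar V(x)^\beta/2$ except with probability $8a$.

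Apply Markov's inequality with the measure $\bar V(x)^\beta dx$ on $[0,s]$. With probability at least $1-16a$, the exceptional points carry at most half of this measure. In that case,
$$
\tau(s)\ge\tau(4as)=4a\int_0^sV(4ax)^\beta dx\ge a\bar\tau(s).\qquad∎
$$

*Proof of Lemma 4.* By (2), $\mathbb EV\le2\Omega$. Lemma 3 therefore gives both claims about $\tau$.

Split global time into blocks of length $u$. By restarting, each block adds at most $\ell(u)$ to $A$ and at most $y(u)$ to $X$, in conditional expectation. The expected number of blocks begun before local time $s(u)$, while the nest has stock, is at most $1+\mathbb E\tau(s(u))/u\lesssim\Lambda^2$. ∎

## Appendix B. Proof of Theorem 2

Write $Q=f^*(H)$. It suffices to prove the theorem with loss $O(\epsilon)Q$. Put $\Lambda=1/\epsilon$. We choose a small $\omega>0$, and then a sufficiently small $\delta\le\epsilon\omega/4$.

If $H<1/\delta$, take $\mathbf c'=\mathbf c$. We may therefore assume that $H\ge1/\delta$. Below, $o(1)$ denotes a quantity that these two choices make arbitrarily small, uniformly over instances.

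### B.1. Thinning Shortens the Lifetimes

Independently for each product, set $c'_i=0$ with probability $\epsilon$, and set $c'_i=\lceil(1-\epsilon)c_i\rceil$ otherwise. Let $Z'_i$ be the resulting lifetime. Define
$$
\Gamma=\frac{\epsilon^2}{4\omega},\qquad Z''_i=\min\{Z'_i,\Gamma\theta_i\}.
$$

We claim that $Z''_i$ is stochastically at most $(1-\omega)Z_i$. Scale time so that $v_i=1$. For $x<\Gamma c_i$ we have $x/(1-\omega)\le x+\epsilon^2c_i/2$. It is thus enough to show that
$$
\mathbb P(Z_i>x+\epsilon^2c_i/2)\ge\mathbb P(Z'_i>x).
$$
If $c_i\le2/\epsilon$, the added interval has length at most $\epsilon$. It contains no Poisson point with probability at least $1-\epsilon$. If $c_i>2/\epsilon$, the last $\lfloor\epsilon c_i\rfloor\ge\epsilon c_i/2$ units take longer than $\epsilon^2c_i/2$ with probability at least $1-\epsilon$, by (2). In both cases the inequality follows, because product $i$ is retained with probability $1-\epsilon$.

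Couple the lifetimes, independently across products, so that $Z''_i\le(1-\omega)Z_i$. In each nest put $D=V'-V''$. By (2),
$$
\mathbb ED(s)\le\sum_iv_i\,\mathbb P(Z_i>\max\{s,\Gamma\theta_i\})\le2e^{-\Gamma/4}\,\Omega(s).\tag{8}
$$

Define $\bar u$ by $\ell_{\rm all}(\bar u)=\Lambda H$, and let $\Delta_h=\int_0^{\sigma'_h(\bar u)}D_h$. Since $\sigma''_h\ge\sigma'_h$,
$$
L'_h(u)\le L''_h(u)+\Delta_h\qquad\text{for all }u\le\bar u.\tag{9}
$$

Product $j$ contributes to $\Delta_h$ only if $\min\{Z'_j,\sigma'_h(\bar u)\}>\theta_j$. This event is determined by local time $\theta_j$ in the thinned system. Given the event, the product's expected contribution to $\Delta_h$ is at most
$$
v_j\,\mathbb E\big(Z_j-(\Gamma-1)\theta_j\big)^+\lesssim e^{-\Gamma/2}v_j\theta_j.
$$
On the same event, it contributes at least $v_j\theta_j$ to $L'_h(\bar u)$. Therefore
$$
\sum_h\mathbb E\Delta_h\lesssim e^{-\Gamma/2}\Lambda H.\tag{10}
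$$

### B.2. Removing Rare Events

Let $s_g=s_g(\bar u)$ be the cutoff of Lemma 4 for the original inventory. Suppose that each event $E_{i,s}$ has probability at most $p$. The Cauchy–Schwarz inequality, (2), (3), and Lemmas 2 and 4 give
$$
\sum_g\sum_{i\in g}r_iv_i\int_0^{s_g}\mathbb P(Z_i>s,\ E_{i,s})\,ds\lesssim\sqrt p\sum_g\mathbb EX_g(s_g)\lesssim\sqrt p\,\Lambda^3Q.\tag{11}
$$
The same bound holds with $Z'_i$ in place of $Z_i$.

In (1), the revenue accrued after global time $\bar u$ is at most $\mathbb P(U_H>\bar u)Q\le4\epsilon Q$. By Lemmas 1, 2 and 4, the revenue accrued before $\bar u$ but beyond the cutoffs is at most $32\Lambda^{-2}(1+\Lambda)Q=O(\epsilon)Q$.

Next we replace counts by compensators. Put
$$
\Theta_g(s)=L_{\rm all}(\tau_g(s))=\tau_g(s)+A_g(s)+\sum_{h\ne g}L_h(\tau_g(s)).
$$
The martingale $M-L_{\rm all}$ has variance at most $H$ if it is stopped when $M$ reaches $H$. The same holds if it is stopped when $L_{\rm all}$ reaches $H$. By Kolmogorov's inequality, it stays strictly within $\omega t/8$ of zero until either time, except with probability $64/(\omega^2\epsilon^2H)=o(1)$. This also applies to the thinned system.

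For $i$ in nest $g$, let $\mathbb P_i$ denote probability with the lifetime of $i$ set to infinity in every system. For events that concern $\tau_g(s)$ and $\Theta_g(s)$, this is the same as conditioning on $Z_i>s$. Define
$$
\pi_i(s)=\mathbb P_i\big(\tau_g(s)\le\bar u,\ \Theta_g(s)\le(1+\omega/8)t\big),\qquad
\pi'_i(s)=\mathbb P_i\big(\Theta'_g(s)\le(1-\omega/2)t\big).
$$
Since $(1-3\omega/8)t\le t-\lfloor\delta H\rfloor$, equations (1) and (11) yield
$$
f(\mathbf c,t)\le\sum_g\sum_{i\in g}r_iv_i\int_0^{s_g}\mathbb P(Z_i>s)\,\pi_i(s)\,ds+(O(\epsilon)+o(1))Q,\tag{12}
$$
$$
\mathbb Ef(\mathbf c',t-\lfloor\delta H\rfloor)\ge\sum_g\sum_{i\in g}r_iv_i\int_0^{s_g}\mathbb P(Z'_i>s)\,\pi'_i(s)\,ds-o(1)Q.\tag{13}
$$

### B.3. Comparing the Two Systems

Fix $i$ in nest $g$ and a finite $s\le s_g$. Lemmas 3 and 4, together with (8) and (10), show that the following bounds hold with $\mathbb P_i$-probability $1-o(1)$:
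$$
\tau_g(s)\ge\omega\bar\tau_g(s),\qquad\int_0^sD_g^{\beta_g}\le\frac{\omega^2}4\bar\tau_g(s),\qquad\int_0^sD_g+\sum_{h\ne g}\Delta_h\le\frac{\omega t}8.
$$
Here we use that $e^{-\gamma_0\Gamma/4}$ vanishes faster than any power of $\omega$.

Put $a=1-3\omega/4$. When the three bounds hold, subadditivity of $x^{\beta_g}$ gives
$$
\tau'_g((1-\omega)s)\le(1-\omega)\tau_g(s)+\int_0^sD_g^{\beta_g}\le a\,\tau_g(s).
$$
We also have $A'_g((1-\omega)s)\le aA_g(s)+\int_0^sD_g$. Lemma 1 gives $L''_h(au)\le aL_h(u)$. If $\tau_g(s)\le\bar u$, then (9) implies
$$
\Theta'_g((1-\omega)s)\le a\,\Theta_g(s)+\omega t/8.
$$
Since $a(1+\omega/8)+\omega/8\le1-\omega/2$, we conclude that
$$
\pi'_i((1-\omega)s)\ge\pi_i(s)-o(1).
$$
After a change of variables, the integral in (13) is therefore at least
$$
(1-\omega)\int_0^{s_g}\mathbb P(Z'_i>s)\,\pi_i(s)\,ds-o(1)\,\mathbb E\min\{s_g,Z_i\}.
$$

Finally, $v_i\mathbb E\min\{x,Z_i\}=\mathbb E\min\{\mathrm{Poisson}(v_ix),c_i\}$. Hence
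$$
\mathbb E\min\{x,Z'_i\}\ge(1-\epsilon)^2\,\mathbb E\min\{x,Z_i\}\qquad\text{for every }x.
$$
Because $\pi_i$ is nonincreasing, replacing $Z'_i$ by $Z_i$ in the last integral costs at most the factor $(1-\epsilon)^2$. Sum over products, use $\sum_g\mathbb EX_g(s_g)\lesssim\Lambda^3Q$, and compare with (12). This proves the theorem. ∎

## Appendix C. Proof of Proposition 1

The list contains the empty inventory, so fix a nonempty inventory $\mathbf c$. We associate with it one of polynomially many *signatures*. We then construct $\mathbf c'$ from the signature alone.

Choose $\Lambda$ with $32/\Lambda^2\le\delta$, and let $s_k=s(u_k)$ be the cutoffs of $\mathbf c$. Let $\eta>0$ be a sufficiently small constant, and put
$$
\kappa=\lceil\eta^{-1/2}\rceil,\qquad p=\lceil1/\eta\rceil,\qquad P=(nH/\eta)^{3/\gamma_0}.
$$
In this appendix, $o(1)$ refers to $\eta\to0$ with $\delta$, $q$ and $\gamma_0$ fixed, uniformly over instances.

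### C.1. Signatures

An *option* is a product $i$ together with a quantity $c\in\{1,\dots,H\}$. It has mean lifetime $\theta=c/v_i$ and *class* $\min\{c,\kappa\}$. Its *revenue at time $x$* is $r_iv_i\mathbb E\min\{x,Z_i\}$.

**Windows and gaps.** Window $k$ is the interval $(u_k^{1/\gamma}/P,\ u_k^{1/\gamma}P]$, enlarged so that its endpoints are powers of $1+\eta$. The *grid* consists of the powers of $1+\eta$ in the closures of the windows. It has $O(\log(2nH))$ points.

An option is *fine* if its $\theta$ lies in a window. Otherwise its $\theta$ lies in one of at most $q+1$ complementary intervals, which we call *gaps*. For each gap, record the total weight and total quantity of the products of $\mathbf c$ in it. Round each total up to a power of two, keeping zero as zero. We call these two numbers the *scales* of the gap.

**Revenue times.** Let $\Xi=\mathbb EX(s_q)$, and record its value $\hat\Xi$ rounded up to a power of two. For $1\le j<p$, record the least power $x_j$ of $1+\eta$ such that $\mathbb EX(x_j)\ge j\Xi/p$. Record also $x_p$, which is $s_q$ rounded up to such a power and may be infinite. Set $x_0=0$. By concavity,
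$$
\mathbb EX(x_j)-\mathbb EX(x_{j-1})\lesssim\eta\,\Xi.\tag{14}
$$

**Pinned products.** An option is *admissible* if two conditions hold. Its revenue at $x_p$ is at most $\eta^4\hat\Xi$. If it lies in a gap, its weight and quantity are at most $\eta^4$ times the respective scales of that gap.

Only constantly many options of $\mathbf c$ are inadmissible. Record them exactly, and call their products *pinned*. These products will have the same quantities in $\mathbf c'$.

**Thin options and slots.** Let $W(s)$ be the total weight of the unpinned fine products of $\mathbf c$ with $\theta_i>s$. Thus $W\le\bar V$. At each grid point $h$, record the *level* $\hat W(h)$. This is $W(h)$ rounded up to a power of $1+\eta$, or zero if $W(h)=0$.

A fine option with $\theta\in(h,(1+\eta)h]$ is *thin* if $v_i\le\eta^4\hat W(h)$. Every thin option satisfies
$$
v_i\le2\eta^4\,\bar V(\theta/2).\tag{15}
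$$

Each unpinned fine product of $\mathbf c$ that is not thin defines a *slot*. Let $J$ be the number of slots. The record of a slot consists of:

- its grid point $h$ and its class;
- its weight, rounded down to a power of $1+\eta$;
- its revenues at $x_1,\dots,x_p$, rounded down to multiples of $\eta\hat\Xi/J$.

**Side rows.** Mark the first and last grid points at each positive level. For each of the following sums over unpinned products, record an interval $[k\eta,(k+1)\eta]$ that contains its value under $\mathbf c$:

1. For each marked $h$ and class $j$, the weight of the thin products of class $j$ with $\theta>h$, divided by $\hat W(h)$.
2. For each nonempty gap, its total weight and total quantity, each divided by its scale.
3. For each $x_j$, the total revenue at $x_j$ of the thin products and gap products, divided by $\hat\Xi$.

This completes the signature.

**Counting signatures.** Suppose that $W(h)>0$, and let $\theta$ be the least mean lifetime counted in it. Then $1/\theta\le W(h)\le nH/\theta$. Hence there are $O(\log(2nH))$ possible levels. Each level has at most $\eta^{-4}$ slots, so $J=O(\log(2nH))$.

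The levels form a monotone sequence, and so do the sorted grid points of the slots. Both sequences have length and range $O(\log(2nH))$. For each $x_j$, the slot revenues are described by $J$ nonnegative integers with sum $O(J/\eta)$. Each side row, slot weight and slot class has constantly many possible values. Together these data have $2^{O(\log(2nH))}$ possibilities.

The remaining data are constantly many options and constantly many rounded numbers. Each number is zero, infinite, or has a polynomially bounded logarithm. All signatures can therefore be enumerated in polynomial time.

### C.2. Recovering an Inventory

For each signature, form the following linear program. Every unpinned product distributes one unit of mass among four kinds of variables:

- leaving the product unstocked;
- admissible thin options;
- admissible gap options;
- admissible options assigned to a slot whose record they match.

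Every slot must receive one unit of mass, and every side row must lie in its interval. The objective is to minimize cost. The inventory $\mathbf c$ gives a feasible solution for its own signature.

Slot variables do not appear in the side rows. The side coefficients of any other variable sum to $O(\eta^3)$. Indeed, there are $O(1/\eta)$ relevant revenue and gap rows, each with coefficient at most $\eta^4$. The coefficients in rows of the first kind sum to at most $2\eta^4\sum_{k\ge0}(1+\eta)^{-k}$.

**Lemma 7.** *If the program is feasible, one can find in polynomial time an integral solution whose cost is at most the optimal value. It satisfies all product and slot equations, and it violates each side row by $O(\eta^3)$.*

*Proof.* Take an optimal vertex and fix its integral variables. Suppose that $n_1$ fractional slot variables, $n_2$ other fractional variables and $k\ge1$ side rows remain. Each remaining product or slot equation contains at least two fractional variables. Counting the constraints that define the vertex gives
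$$
n_1+n_2\le\frac{n_1+n_2}2+\frac{n_1}2+k.
$$
Thus $n_2\le2k$. Some side row therefore has total coefficient $O(\eta^3)$ on the fractional variables. Delete it and solve again. Later changes can move that row by at most this amount.

Once no side rows remain, the constraints describe a bipartite assignment problem. An optimal vertex is then integral. ∎

Add the resulting inventory, together with the pinned products, to the list. For the signature of $\mathbf c$, call it $\mathbf c'$. Its cost is at most that of $\mathbf c$. In each side row, the two inventories differ by $O(\eta)$.

### C.3. Coupling in Local Time

Divide each inventory into corresponding *cells*. There is one cell for each pinned product and one for each slot. One further cell contains all thin products, and another contains all unpinned gap products.

Couple each pair of cells as follows. If their current weights are $V_C$ and $V'_C$, both make a sale at rate $\min\{V_C,V'_C\}$. The heavier cell makes a sale alone at rate $|V_C-V'_C|$. Within a cell, the product sold is chosen in proportion to its weight. Both inventories have their correct laws, and pinned products evolve identically.

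Put $\alpha=\kappa^{-1/3}$ and $\nu=(1+\eta)(1+\alpha)/(1-\alpha)=1+o(1)$. For each cell $C$ of fine products, define
$$
D_C(s)=[V'_C(s)-V_C(s/\nu)]^++[V_C(\nu s)-V'_C(s)]^+.
$$
Let $D=\sum_CD_C$.

**Lemma 8.** *For all $s$, we have $\mathbb ED(s)\le o(1)\,\Omega(s)$.*

*Proof.* Pinned cells contribute zero.

Consider a slot, occupied in $\mathbf c$ by a product with weight $v$ and mean lifetime $\theta$. If its class is below $\kappa$, the two quantities agree. All sales are then simultaneous with probability at least $1-\kappa\eta$. If its class is $\kappa$, Chebyshev's inequality places each lifetime within a factor $1\pm\alpha$ of its mean, except with probability $\alpha$.

In both cases, the event $E=\{Z'/Z\notin[1/\nu,\nu]\}$ has probability $o(1)$. Moreover,
$$
D_C(s)\le2v\,(\eta+\mathbf 1_E)\,\mathbf 1\{\max(Z,Z')>s\}.
$$
By (2) and the Cauchy–Schwarz inequality, the mean of the right side is at most $o(1)\,ve^{-s/(8\theta)}$. The sum over slots is at most $o(1)\Omega(s)$.

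It remains to treat the thin cell. Let $W_j(s)$ be the weight of the thin products of $\mathbf c$ with class $j$ and $\theta>s$. Define $W'_j$ likewise for $\mathbf c'$. At marked points, the side rows give $|W'_j(h)-W_j(h)|\lesssim\eta W(h)$.

Between the two marked points of a level, $W$ changes by at most a factor $1+\eta$. Monotonicity therefore extends the bound to all grid points of positive level. At level zero both functions vanish, and across gaps both are constant. Hence, for all $s$,
$$
W_j((1+\eta)s)-O(\eta)\bar V(s/2)\le W'_j(s)\le W_j(s/(1+\eta))+O(\eta)\bar V(s/2).\tag{16}
$$
In particular, $\sum_jW'_j(s)\lesssim\bar V(s/2)$.

We first compare mean in-stock weights. For a class $j<\kappa$, the mean at time $s$ is $\mathbb EW_j(s/\xi_j)$, where $\xi_j$ is a Gamma variable with shape $j$ and mean one. By (2), $\mathbb E\bar V(s/(2\xi_j))\lesssim\Omega(s)$. So (16) compares the means of these classes, at times differing by a factor $1+\eta$, with total error $O(\kappa\eta)\Omega(s)$.

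For class $\kappa$, Chebyshev's inequality and (2) place the mean at time $s$ between
$$
(1-\alpha)\,W_\kappa\Big(\frac s{1-\alpha}\Big)\qquad\text{and}\qquad W_\kappa\Big(\frac s{1+\alpha}\Big)+\sqrt{2\alpha}\sum_iv_ie^{-s/(4\theta_i)},
$$
where the sum is over the thin products of that class. The same holds for $\mathbf c'$. Grouping products by $k-1\le s/\theta_i<k$ bounds either sum by a constant times $\sum_ke^{-k/4}\bar V(s/(2k))\lesssim\Omega(s)$.

Combining these estimates with (16) gives
$$
\mathbb EV_C(\nu s)-o(1)\Omega(s)\le\mathbb EV'_C(s)\le\mathbb EV_C(s/\nu)+o(1)\Omega(s).
$$

Finally, lifetimes are independent within each inventory. For $x\ge s/2$, the same grouping, together with (2), (4) and (15), gives
$$
\operatorname{Var}V_C(x)+\operatorname{Var}V'_C(x)\lesssim\eta^4\sum_{k\ge1}e^{-k/4}\,\bar V\Big(\frac s{2k}\Big)^2\lesssim\eta^4\,\Omega(s)^2.
$$
The bounds on the means and variances show that $\mathbb ED_C(s)\le o(1)\Omega(s)$. ∎

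**Sales of fine products.** Use the subscript $\mathrm f$ for totals over fine products. By the definition of $D$,
$$
\sum_C|V_C(s)-V'_C(s)|\le V_{\rm f}(s/\nu)-V_{\rm f}(\nu s)+D(s).
$$
The left side is the rate of unmatched fine sales. Its integral up to $s_k$ is at most $(\nu-1/\nu)A(s_k)+\int_0^{s_k}D$. Lemmas 3, 4 and 8 now give
$$
\mathbb E\sup_{s\le s_k}|K'_{\rm f}(s)-K_{\rm f}(s)|=o(1)\,\ell(u_k).\tag{17}
$$

**Early products.** Fix $k$. Call a gap product *early* if its mean lifetime lies below window $k$, and *late* if it lies above. Let $Z_{\max}$ be the largest lifetime of an early product.

Hölder's inequality gives $\tau(s)\le s^\gamma A(s)^\beta$. A second application shows that, for either inventory,
$$
\mathbb E\tau(Z_{\max})\le\big(nu_k^{1/\gamma}/P\big)^\gamma(nH)^\beta\le\eta u_k.\tag{18}
$$
Thus all early units of $\mathbf c$ are sold by global time $u_k$ with probability at least $1-\eta$. Their number is therefore at most $2\ell(u_k)$. By the gap rows, $\mathbf c'$ has at most $1+O(\eta)$ times as many. It follows that
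$$
\mathbb E\big[K'_{\rm early}(\infty)-K_{\rm early}(\sigma(u_k))\big]^+\lesssim\eta\,\ell(u_k).\tag{19}
$$

**Late products.** Let $w$ be the total late weight in $\mathbf c$. The total in $\mathbf c'$ is $(1\pm O(\eta))w$. If $w=0$, neither inventory has late products, so assume that $w>0$.

A late product of $\mathbf c$ has $\bar\tau(\theta_i)\ge\theta_iv_i^\beta\ge\theta_i^\gamma>\Lambda^2u_k$. Hence $\theta_i>s_k$, and so $s_kw^\beta\le\Lambda^2u_k$. Since $w\le nH/(u_k^{1/\gamma}P)$, we obtain $s_kw\le\Lambda^2\eta/n$.

A product sells a unit by time $s_k$ with probability at most $v_is_k$. Therefore $\mathbb E|V'_{\rm late}(s)-V_{\rm late}(s)|=o(1)w$ for $s\le s_k$, and
$$
\mathbb EK'_{\rm late}(s_k)=o(1)/n,\qquad\mathbb E\int_0^{s_k}|V'_{\rm late}-V_{\rm late}|^\beta=o(1)\,u_k.\tag{20}
$$

**The two time changes.** Put $\tilde D=D+V_{\rm early}+V'_{\rm early}+|V'_{\rm late}-V_{\rm late}|$. Then
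$$
V(\nu s)-\tilde D(s)\le V'(s)\le V(s/\nu)+\tilde D(s).
$$
Subadditivity of $x^\beta$ gives $|\tau'(s)-\tau(s)|\le(\nu-1)\tau(s)+\int_0^s\tilde D^\beta$. By Lemmas 3, 4 and 8, together with (18) and (20),
$$
\mathbb E\sup_{s\le s_k}|\tau'(s)-\tau(s)|=o(1)\,u_k.\tag{21}
$$

**Revenue.** Pinned products contribute identically to $X$ and $X'$. By the slot records and the revenue rows, the unpinned contributions at each $x_j$ have means within $O(\eta)\Xi$ of each other. By admissibility and (3), each has variance $O(\eta^4)\Xi^2$.

Their deviations from the means, summed over the $p$ revenue times, thus have expectation $O(\eta)\Xi$. Monotonicity and (14) extend the comparison to all intermediate times:
$$
\mathbb E\sup_{s\le s_q}[X(s)-X'(s)]^+\lesssim\eta\,\Xi=o(1)\,y(u_q).\tag{22}
$$

### C.4. Passing to Global Time

Let $G$ be the event that $|\tau'-\tau|\le\delta u_k/2$ throughout $[0,s_k]$. By (21), $\mathbb P(G^c)=o(1)$. The Cauchy–Schwarz inequality, (3) and Lemma 4 give
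$$
\mathbb E[A(s_k)\mathbf 1_{G^c}]=o(1)\,\ell(u_k),\qquad\mathbb E[X(s_k)\mathbf 1_{G^c}]=o(1)\,y(u_q).\tag{23}
$$

*Proof of (6).* Let $s^-=\min\{\sigma((1-\delta)u_k),s_k\}$. By Lemmas 1 and 4, replacing $\sigma((1-\delta)u_k)$ by $s^-$ loses at most $\delta y(u_q)$ in expected revenue.

On $G$ we have $\tau'(s^-)<u_k$, and hence $s^-\le\sigma'(u_k)$. Apply (22) on $G$ and (23) on its complement. This proves (6).

*Proof of (5).* Let $s^+=\min\{\sigma'(u_k),s_k\}$. If $s_k$ is finite, then $\tau'(s_k)<u_k$ implies either $G^c$ or $\tau(s_k)<2u_k$. For small $\eta$, this has probability at most $2\delta$. By Lemma 1,
$$
\mathbb E[K'(\sigma'(u_k))-K'(s^+)]\le2\delta\,\ell'(u_k).\tag{24}
$$
If $s_k$ is infinite, the left side is zero.

Both $s^+$ and $\sigma(u_k)$ are stopping times of the coupled process in local time. Optional stopping gives
$$
\mathbb E[K(s^+)-K(\sigma(u_k))]^+=\mathbb E[A(s^+)-A(\sigma(u_k))]^+.
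$$
On $G$ we have $s^+\le\sigma((1+\delta)u_k)$. By concavity of $L$ and (23), this expectation is at most $(\delta+o(1))\ell(u_k)$.

Now split $K'(s^+)$ into fine, early and late sales. Bound these by (17), (19) and (20), respectively, and add (24). We obtain
$$
\mathbb E[K'(\sigma'(u_k))-K(\sigma(u_k))]^+\le2\delta\,\ell'(u_k)+\delta\,\ell(u_k)+o(1)\big(\ell(u_k)+1/n\big).
$$
The number $\ell'(u_k)$ is at most $\ell(u_k)$ plus the left side. Rearranging, and taking $\eta$ small enough, proves (5). ∎
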